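# A Quadratic Barrier for Anchor Graph Auto-Encoders with a Linear Last Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**—AnchorGAE clusters $n$ points by convolving over a $k$-sparse graph between the points and $m$ anchors, and it trains a softmax decoder to reproduce that graph. Its cost is linear in $n$ for a fixed model size, and its collapse theorem concerns vanishing reconstruction error. We study when both can hold for encoders whose last convolution is linear, as in the published experiments. The earlier layers are arbitrary. Let $d'$ be the embedding dimension and let $k\ge2$. For arbitrary supports and independent row weights of bounded density, accurate reconstruction of half of the points requires $m\min\{d',m\}=\Omega(n)$. The operation count $nmd'$ is then quadratic. For uniformly random supports and weights, with $k$ fixed and $m\to\infty$, we find the limits below this threshold. At most a fraction $k!/k^k+o(1)$ of the points keep probability $m^{-o(1)}$ on all of their anchors. The cross-entropy is at least $(c_k-o(1))\log m$, where $c_3=1/4$ and $c_k\to1$, while a constant encoder has loss $\log m$. On non-degenerate inputs, two-layer encoders attain both constants, and above the threshold they reconstruct almost every point. Finally, for full-support data in dimension at least $k$ and fixed generic anchors, the largest error is asymptotically at least $1/12$.

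**Index Terms**—Anchors, Graph Auto-Encoder, Lower Bounds, Softmax, Maximal Cliques.

## 1 Introduction

Anchor graphs [3] are a standard way to scale graph-based clustering. Each of $n$ points is linked to $k$ out of $m\ll n$ anchors, and the $n\times n$ similarity matrix is never formed. Graph auto-encoders [5] address another weakness of these methods, their dependence on raw features. AdaGAE [2] uses such an auto-encoder to rebuild the graph from learned features, at quadratic cost.

AnchorGAE, due to Zhang, Shi, Zhang and Li [1], combines the two ideas and comes with two results. The first is **efficiency**. The part of a convolution with output dimension $d'$ that produces the embeddings takes $nmd'$ operations, and the whole layer is linear in $n$ when the model size is fixed. The second is a **collapse theorem**. It states that if the decoder reproduces the graph with sufficiently small entrywise error $\varepsilon$, then the next graph is within $\mathcal O(\log^{-1/2}(1/\varepsilon))$ of an unweighted one.

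The first result needs a small model and the second needs an accurate one. This paper asks *how well a model of subquadratic cost can reconstruct its own graph*. One might expect no conflict, because the row to be reconstructed is fed directly into the last convolution. We show that a linear last convolution followed by a softmax cannot copy this row, so that generic rows have to be memorized. For such encoders, the contributions are as follows.

- With arbitrary supports and independent row weights of bounded density, accurate reconstruction needs $m\min\{d',m\}=\Omega(n)$. Hence $m=\Omega(\sqrt n)$ and $nmd'=\Omega(n^2)$ (Theorem 1).
- For uniformly random rows, fixed $k$ and non-degenerate inputs, this threshold has the right order. Below it we determine the best fraction of points that keep all their anchors, which is a Turán density, and the leading constant of the best loss (Theorems 2 and 3). The hard graphs include exact fixed points of the anchor update of [1].
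- For full-support data in dimension at least $k$ and a fixed number of generic anchors, no error below $1/12$ is attainable once $n$ is large (Theorem 4). The limit $\varepsilon\to0$ of the collapse theorem is therefore out of reach on such data.

## 2 Preliminary and Related Work

### 2.1 Preliminary

Logarithms are natural, $(t)_+=\max\{t,0\}$, and $e_j$ is a standard basis vector. "With high probability" (w.h.p.) means with probability tending to one.

The points $x_i\in\mathbb R^d$ and anchors $c_j\in\mathbb R^d$ are the rows of $X$ and $C$. Let $2\le k<m$ and $d_{ij}=\|x_i-c_j\|_2^2$, and let $d_{i(r)}$ be the $r$-th smallest of $d_{i1},\dots,d_{im}$. AnchorGAE uses the adaptive-neighbor weights of [4],
$$
b_{ij}=\frac{(d_{i(k+1)}-d_{ij})_+}{\sum_{r=1}^k(d_{i(k+1)}-d_{i(r)})}. \tag{1}
$$
Each row $b_i$ of $B$ is a probability vector whose support $S_i$ has at most $k$ elements. Put
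$$
\Delta=\operatorname{diag}(B^T\mathbf 1),\qquad A=B\Delta^{-1}B^T,\qquad A_t=\Delta^{-1}B^TB,
$$
using the pseudo-inverse if an anchor is unused. The anchor update of [1] alternates (1) with $C=\Delta^{-1}B^TX$.

The network convolves $X$ with $A$ and, with shared weights, $C$ with $A_t$. Its outputs $Z$ and $Z_t$ have rows $z_i,t_j\in\mathbb R^{d'}$. The decoder and the mean loss are
$$
q_{ij}=\frac{e^{-\|z_i-t_j\|_2^2}}{\sum_l e^{-\|z_i-t_l\|_2^2}},\qquad
\mathcal L=\frac1n\sum_{i,j}b_{ij}\log\frac1{q_{ij}}. \tag{2}
$$
Perfect reconstruction would give $\mathcal L\le\log k$. Constant embeddings give $\mathcal L=\log m$.

Throughout, an **encoder** is any pair $(Z,Z_t)$ with $Z=AHW$. The matrices $H$, $W$ and $Z_t$ are arbitrary and may depend on the whole dataset. This covers every depth, hidden width, hidden activation and training method, provided that the last convolution is linear. Our constructions use only the **two-layer encoder** of [1],
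$$
Z=A(AXW_1)_+W_2,\qquad Z_t=A_t(A_tCW_1)_+W_2,
$$
with hidden width $2m$. They need the input to be **regular**, which means that $C=\Delta^{-1}B^TX$ has rank $m$ and that no row of $A_t$ is a row of $B$. The lower bounds do not need regularity. We write
$$
\rho=\min\{d',m\}.
$$

### 2.2 Low-Dimensional Graph Reconstruction

Seshadhri et al. [6] showed that a dot-product model needs nearly linear dimension to generate sparse graphs with many triangles. Chanpuriya et al. [7] showed that two embeddings per node remove this limit. Using the polynomial interpolation of Alon, Frankl and Rödl [8], they represent every graph of maximum degree $k$ in dimension $2k+1$.

The same interpolation lets (2) approximate any $k$-sparse $B$ in dimension $2k+2$ when the embeddings are free. Our bound $d'=\Omega(n/m)$ is thus caused by the bipartite convolution. We reuse the interpolation in Theorem 3.

### 2.3 Capacity of Softmax Layers

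The softmax bottleneck [9], [10] limits a layer through the rank of its logits. Godey and Artzi [11] show that it does not limit the top probability. Our bounds persist at $d'\ge m$, where there is no rank restriction.

The closest capacity bound that we know is by Zucchet, Lee and Linderman [12]. They count sign patterns to bound the number of random top-$k$ sets that a linear softmax layer can associate with random embeddings. We use the same counting tool [13], [14]. In our problem, however, the input equals the target, so the identity matrix gets every top-$k$ set right for every $n$. Counting alone excludes nothing. The main work is to show that each single matrix assigns the wrong probabilities.

Storing sparse patterns as cliques is an old idea in associative memory [15], [16]. We prove that the decoder is forced into such a representation, and then apply a known bound of Moon–Moser type [17], [18].

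## 3 Methodology

Section 3.1 reduces the network to one matrix. Sections 3.2 to 3.4 state the lower bounds and the matching constructions, and Section 3.5 shows how another decoder avoids them. The proofs are in Section 5.

### 3.1 Revisit the Decoder

Every encoder satisfies $Z=BY$ with $Y=\Delta^{-1}B^THW$. Let $y_a$ be the rows of $Y$. Since $b_i$ sums to one,
$$
-\|z_i-t_j\|_2^2=-\|z_i\|_2^2+\sum_a b_{ia}M_{aj},\qquad
M_{aj}=2\langle y_a,t_j\rangle-\|t_j\|_2^2. \tag{3}
$$
This proves the first part of the following lemma.

**Lemma 1.** *(i) For every encoder there is a matrix $M\in\mathbb R^{m\times m}$ of rank at most $\min\{d'+1,m\}\le2\rho$ such that $q_i=\operatorname{softmax}(M^Tb_i)$ for all $i$.*

*(ii) On a regular input, every $M$ of rank at most $d'-1$ arises in (3), up to an additive constant, from a two-layer encoder.*

A well-trained model therefore makes each $b_i$ an approximate fixed point of $b\mapsto\operatorname{softmax}(M^Tb)$. All our lower bounds are proved for arbitrary matrices $M$ of rank at most $2\rho$, with no bound on their entries.

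### 3.2 Can a Subquadratic Model Be Well Trained?

The first theorem makes no assumption on which anchors a point is linked to.

**Theorem 1.** *Let $S_1,\dots,S_n$ be arbitrary $k$-sets. Let the $b_i$ be independent, each with density at most $\phi$ relative to the uniform distribution on the probability simplex over $S_i$. Suppose that $N=4m\rho\le n$, and let $\varepsilon,t>0$. With probability at least $1-e^{-2nt^2}$, every encoder satisfies*
$$
\frac{|\{i:\|q_i-b_i\|_\infty\le\varepsilon\}|}{n}\le5\phi(k\varepsilon)^{1/4}+\sqrt{\frac{8N}{n}\log\frac{64en}{N}}+t .
$$
*In particular, there is an absolute constant $c>0$ with the following property. If $m\rho\le cn$ and $\varepsilon\le(40\phi)^{-4}/k$, then with probability at least $1-e^{-n/32}$ no encoder reconstructs half of the rows within $\varepsilon$.*

**Remark 1.** Accuracy thus requires $m>\sqrt{cn}$ and $nmd'>cn^2$. This is a bound on the model size and on the operation count used in [1], and not on every conceivable implementation. Sparse multiplication makes the convolution cheaper, but direct evaluation of (2) still forms $nm$ distances in dimension $d'$.

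### 3.3 How Much Survives Below the Threshold?

Let $\mathcal D$ be the distribution of a row whose support is a uniform $k$-subset of the anchors and whose weights are uniform on the simplex. Section 4 shows how it arises from (1).

**Assumption 1.** *The sparsity $k\ge2$ is fixed, $m\to\infty$ and $n\ge m$. The matrix $B$ can be coupled with a matrix $B^0$ of independent rows from $\mathcal D$ so that the expected number of differing rows is $o(n)$.*

Call point $i$ **$\delta$-retained** if $q_{ij}\ge\delta$ for every $j\in S_i$. For small $\delta$, this only asks that the decoder should not erase an edge. For a probability vector $w$ and $s\in\mathbb R$, let
$$
F_w(s)=\max\{1,s\|w\|_\infty\}-s\|w\|_2^2,\qquad c_k=\inf_{s\ge0}\mathbb E F_w(s),
$$
where $w$ is uniform on the simplex with $k$ coordinates.

**Theorem 2.** *Suppose that Assumption 1 holds and $m\rho=o(n)$. Let $0<\delta<1/k$ with $\log(1/\delta)=o(\log m)$. Then w.h.p., uniformly over all encoders:*

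*(a) the fraction of $\delta$-retained points is at most $k!/k^k+o(1)$;*

*(b) $\mathcal L\ge(c_k-o(1))\log m$.*

*If the input is regular w.h.p., then some two-layer encoder attains (a) when $d'>3k$, and some two-layer encoder attains (b) when $d'/\log m\to\infty$. Moreover, $c_k>0$ and*
$$
c_2=\frac2{\sqrt3}-1,\qquad c_3=\frac14,\qquad c_k\ge1-\frac2{\log k}.
$$

For the initial sparsity $k=3$ used in [1], asymptotically at least $7/9$ of the points lose an edge. For large $k$, even optimal training removes at most a fraction $2/\log k+o(1)$ of the loss of a constant encoder. The optimal construction for (a) gives its retained points nearly uniform weights.

Above the threshold, almost the whole graph can be reconstructed.

**Theorem 3.** *Suppose that Assumption 1 holds, the input is regular w.h.p., and $m\rho/n\to\infty$. Then w.h.p. some two-layer encoder has $\mathcal L=o(\log m)$ and satisfies $\|q_i-b_i\|_\infty\le1/m$ for all but $o(n)$ points.*

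For instance, take the input of Section 4.2 with $d=d'=m\sim\kappa\sqrt n$, where $\kappa\to\infty$ arbitrarily slowly. The whole forward pass then costs $\mathcal O(\kappa^2n^2)$, so the quadratic order cannot be raised. Theorem 3 asserts that suitable weights exist. It does not assert that gradient descent finds them.

### 3.4 Can the Error Vanish on Euclidean Data?

We now fix $m$, as the $\mathcal O(n)$ bound of [1] does. Call a configuration of anchors **generic** if some point has exactly $k+1$ nearest anchors and these are affinely independent. For $d\ge k$, almost every configuration is generic, because its Delaunay triangulation has a $k$-dimensional face.

**Theorem 4.** *Fix $m>k\ge2$ and $d\ge k$. Let the points be independent samples from a distribution with support $\mathbb R^d$. Let $B$ be given by (1), for anchors that may depend on the sample but converge almost surely to a generic configuration. Then almost surely, for each $\varepsilon<1/12$ there is $\alpha>0$ such that, for all large $n$, every encoder of any dimension has $\|q_i-b_i\|_\infty>\varepsilon$ for at least $\alpha n$ points.*

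This does not dispute the collapse observed in [1]. It shows that vanishing error cannot explain a collapse of the initial graph of such data.

### 3.5 Why Not Change the Decoder?

The graph is built by the sparse rule (1) but decoded by a softmax. In the spirit of sparsemax [19], one can use the sparse rule for both.

**Proposition 1.** *Replace the decoder by (1) applied to the embeddings. For every regular input and $0<\varepsilon<1$, some two-layer encoder with $d'=\mathcal O(k^2\varepsilon^{-2}\log m)$ has entrywise error at most $\varepsilon$ at every point.*

This model size does not depend on $n$.

## 4 Examples

This section gives two inputs that satisfy Assumption 1. In both, $d=m$ and $c_j=e_j$. Rule (1) then normalizes the positive excesses of the coordinates of $x_i$ over its $(k+1)$-th largest coordinate.

### 4.1 Gaussian Data

Let the $x_i$ be independent standard Gaussian vectors, with $n\ge m$. The support is uniform by symmetry. Condition on the support and on the $(k+1)$-th largest coordinate $u$, which tends to infinity in probability. For $u>0$, the $k$ excesses multiplied by $u$ are independent, with density proportional to $e^{-y-y^2/(2u^2)}$ on $y>0$.

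This density converges in $L^1$ to $e^{-y}$, and normalized independent exponentials are uniform on the simplex. Hence the distribution of a row is within $o(1)$ of $\mathcal D$ in total variation, and Assumption 1 follows.

### 4.2 A Regular Fixed Point of the Anchor Update

Let $m\ge2k+1$. Draw $n_0\ge m\log^2m$ independent rows from $\mathcal D$ and put $x_i=b_i$. Rule (1) returns $b_i$. For each $j$, the vector
$$
r_j=\sum_{i\le n_0}b_{ij}(e_j-b_i)
$$
is nonnegative in coordinate $j$ and nonpositive elsewhere. Divide the other coordinates into two parts of size at least $k$. Write $r_j=r_j'+r_j''$, where each summand takes half of coordinate $j$ and all of one part.

Add the points $e_j+r_j'$ and $e_j+r_j''$ for every $j$. Each has one positive coordinate and at least $k$ zero coordinates, so its row is $e_j$. Over all $n=n_0+2m$ points,
$$
\sum_i b_{ij}(x_i-e_j)=-r_j+r_j'+r_j''=0 .
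$$
Thus $\Delta^{-1}B^TX=I=C$, and the anchor update is at an exact fixed point. Assumption 1 holds because $2m=o(n)$.

A random support contains $j$ and differs from any one given set with probability at least $k/m-1/\binom mk\ge1/m$. Apply this to the two halves of the sample. Except with probability $2me^{-\lfloor n_0/2\rfloor/m}=o(1)$, every anchor lies in two different supports of size $k$. Every row of $A_t$ then has more than $k$ nonzero entries, so the input is regular.

## 5 Proofs of the Theorems

For a matrix $M$ and a row $b$ with support $S$, write
$$
\ell=M^Tb,\qquad q=\operatorname{softmax}(\ell),\qquad \lambda=\log\sum_je^{\ell_j}-\langle b,\ell\rangle .
$$
Here $\ell$ is the vector of logits and $\lambda\ge0$ is the loss of the row.

### 5.1 Auxiliary Lemmas

*Proof of Lemma 1(ii).* Regularity implies that $B$ has rank $m$, so $A_t$ is invertible and its rows $a_j$ are distinct. We claim that the vectors
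$$
\Phi(u)=\begin{pmatrix}\Delta^{-1}B^T(Bu)_+\\ A_t(A_tu)_+\end{pmatrix},\qquad u\in\mathbb R^m,
$$
span $\mathbb R^{2m}$. If $(\alpha,\beta)$ is orthogonal to all of them, then
$$
\sum_i\langle b_i,\Delta^{-1}\alpha\rangle\langle b_i,u\rangle_++\sum_j(A_t^T\beta)_j\langle a_j,u\rangle_+=0\quad\text{for all }u.
$$
For distinct probability vectors $v$, the functions $\langle v,u\rangle_+$ fail to be differentiable on distinct hyperplanes. They are therefore linearly independent. Equal rows of $B$ have equal coefficients, and no $a_j$ is a row of $B$. Hence $B\Delta^{-1}\alpha=0$ and $A_t^T\beta=0$, which gives $\alpha=\beta=0$.

Choose $u_1,\dots,u_{2m}$ whose images form a basis. As $C$ has rank $m$, some $W_1$ satisfies $CW_1=[u_1,\dots,u_{2m}]$. Since $AX=BC$,
$$
\begin{pmatrix}Y\\ Z_t\end{pmatrix}=[\Phi(u_1),\dots,\Phi(u_{2m})]\,W_2 ,
$$
so $Y$ and $Z_t$ can be prescribed freely. Factor $M=M_1M_2^T$ with $d'-1$ columns. Take $Y=[M_1/2,\,0]$ and $Z_t=[M_2,\,v]$, where the column $v$ makes all row norms equal. Then (3) gives $M$ up to a constant. ∎

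The next lemma is a standard uniform law of large numbers.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent and let $g(M,\xi)\in[0,1]$. Suppose that for each $\xi$ and $t$, the condition $g(M,\xi)>t$ is determined by the signs of $\nu$ affine functions of $M$. If $N=4m\rho\le n$, then*
$$
\mathbb E\sup_{\operatorname{rank}M\le2\rho}\Big|\frac1n\sum_i\big(g(M,\xi_i)-\mathbb Eg(M,\xi_i)\big)\Big|\le\sqrt{\frac{8N}n\log\frac{32e\nu n}N}.
$$
*The bound remains true if $g(M,\xi_i)$ is first averaged over an auxiliary part of $\xi_i$.*

*Proof.* Since $g=\int_0^1\mathbf 1[g>t]\,dt$, we may assume that $g$ is an indicator. Factoring $M$ turns the $\nu n$ affine functions into polynomials of degree at most two in $N$ variables. By Warren's theorem [13], in the form given in [14], any $r\ge N$ such polynomials realize at most $(16er/N)^N$ sign vectors in $\{-,0,+\}^r$. So $(g(M,\xi_i))_i$ takes at most $\Pi=(16e\nu n/N)^N$ values. Symmetrization and the sub-Gaussian maximal inequality [20] bound the expectation by $2\sqrt{2\log(2\Pi)/n}$. The last claim is Jensen's inequality. ∎

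**Lemma 3.** *Fix $M$, a set $U$ of at least two anchors, and the entries of $b$ outside $U$. Assign weights $w_1,\dots,w_{|U|}$ to $U$ by a uniformly random bijection. The anchor that receives $w_r$ has expected logit $\beta+\gamma w_r$, where $\beta$ does not depend on $r$ and $\gamma$ depends only on $M$ and $U$.*

*Proof.* Let $\mu_1$ and $\mu_0$ be the means of the diagonal and off-diagonal entries of $M$ on $U\times U$. The anchors in $U$ contribute $w_r\mu_1+\mu_0\sum_{r'\ne r}w_{r'}$. The expected contribution of the other anchors does not depend on $r$. Take $\gamma=\mu_1-\mu_0$. ∎

The following bound is known [17], [18]. We include its short proof.

**Lemma 4.** *A graph on $h$ vertices has at most $(h/k)^k$ maximal cliques of size $k$.*

*Proof.* The case $k=1$ is clear. Let $v$ have the maximum degree $h-D$. Every maximal clique contains one of the $D$ non-neighbors of $v$, counting $v$ itself. The rest of the clique is a maximal clique in the neighborhood of that vertex, which has at most $h-D$ vertices. By induction and the AM–GM inequality, the count is at most $D\big(\frac{h-D}{k-1}\big)^{k-1}\le(h/k)^k$. ∎

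Finally, for $0<\eta<1$ there is a matrix $G\in\mathbb R^{m\times m}$ with
$$
\max_{j,l}|G_{jl}-I_{jl}|\le\eta,\qquad \operatorname{rank}G\le\lceil6\eta^{-2}\log m\rceil. \tag{4}
$$
Take the Gram matrix of normalized random sign vectors, and apply Hoeffding's inequality and a union bound.

### 5.2 Proof of Theorem 1

We may assume $k\varepsilon<5^{-4}$, since otherwise the bound is trivial. Put $\theta=(k\varepsilon)^{1/4}/k$ and $\eta=4\varepsilon/\theta=4(k\varepsilon)^{3/4}$. In each support fix two anchors $j,l$, and let
$$
\psi=\log(b_j/b_l)-(\ell_j-\ell_l).
$$
Let $E$ be the event that $\min\{b_j,b_l\}<\theta$ or $|\psi|\le\eta$.

If $\|q-b\|_\infty\le\varepsilon$ and $b_j,b_l\ge\theta$, then $|\log(q_j/b_j)|$ and $|\log(q_l/b_l)|$ are at most $2\varepsilon/\theta$. Since $\ell_j-\ell_l=\log(q_j/q_l)$, every reconstructed row satisfies $E$.

Fix $M$, and first let $b$ be uniform on its simplex. Then $\Pr(\min\{b_j,b_l\}<\theta)\le2k\theta$. Given the other weights, $y=b_j/(b_j+b_l)$ is uniform on $(0,1)$ and $\ell_j-\ell_l$ is affine in $y$. Therefore
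$$
\psi'''(y)=2y^{-3}+2(1-y)^{-3}\ge32 .
$$

We apply the usual sublevel-set argument [21]. If the compact set $\{|\psi|\le\eta\}$ has measure $\mu>0$, it contains four points with consecutive gaps at least $\mu/3$. The third divided difference of $\psi$ at these points is at least $32/6$. It is also at most
$$
\eta\Big(\frac16+\frac12+\frac12+\frac16\Big)\Big(\frac3\mu\Big)^3=\frac{36\eta}{\mu^3}.
$$
Thus $\mu\le(27\eta/4)^{1/3}=3(k\varepsilon)^{1/4}$. With the density bound, $\Pr(E)\le5\phi(k\varepsilon)^{1/4}$ for every $M$.

Lemma 2 with $\nu=2$ now bounds the expected supremum, over $M$, of the fraction of rows satisfying $E$. Changing one row changes this supremum by at most $1/n$. McDiarmid's inequality [20] gives the stated probability. For the last assertion, take $t=1/8$ and choose $c$ so that the square root is at most $1/8$. The total is then at most $3/8$. ∎

### 5.3 Proof of Theorem 2

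**The bound in (a).** The $o(n)$ differing rows do not affect the claim, so we work with $B^0$. Fix an integer $h>k$ and put $K=\frac14\log m$. Independently for each row, extend $S$ to a uniformly random $h$-set $U$. Let $E$ be the event that

1. $|\ell_j-\ell_l|\le\log(1/\delta)$ for all $j,l\in S$, and
2. $\ell_J<\ell_j-2K$ for all $j\in S$ and $J\in U\setminus S$.

A retained row satisfies condition 1. For such a row, an anchor $J$ that violates condition 2 has $q_J\ge\delta/\sqrt m$. There are at most $\sqrt m/\delta=o(m)$ such anchors. Hence, uniformly in $M$ and $b$,
$$
b\text{ is }\delta\text{-retained}\ \Longrightarrow\ \Pr\nolimits_U(E)\ge1-o(1). \tag{5}
$$

Now fix $M$ and let $b\sim\mathcal D$. Subtracting $M_{aa}$ from row $a$ of $M$ changes no logit difference, so we may assume that $M_{aa}=0$ for all $a$. Define a graph on the anchors by joining $a$ and $l$ when $|M_{al}|,|M_{la}|\le K$.

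Suppose that $S$ is not a clique. Choose $a,l\in S$ with $|M_{al}|>K$. The linear function $f(b)=(\ell_l-\ell_a)/M_{al}$ satisfies $f(e_a)=1$, and condition 1 forces
$$
|f(b)|\le\tau:=\log(1/\delta)/K=o(1).
$$
Write $b=ye_a+(1-y)b'$ with $y=b_a$. Then $y$ is independent of $b'$ and has density at most $k-1$. If $f(b')\ge1/2$, then $f(b)\ge1/2>\tau$ for large $m$. Otherwise $f(b)$ has slope greater than $1/2$ in $y$. So condition 1 has probability at most $4k\tau$ given $S$.

Suppose next that $S\cup\{J\}$ is a clique for some $J\in U\setminus S$. Then $|\ell_J|,|\ell_j|\le K$ for $j\in S$, and condition 2 fails.

Up to probability $4k\tau$, the event $E$ therefore forces $S$ to be a maximal clique of the graph induced on $U$. Given $U$, the set $S$ is a uniform $k$-subset. Lemma 4 yields
$$
\Pr(E)\le(h/k)^k\Big/\binom hk+4k\tau\quad\text{for every }M. \tag{6}
$$

Apply Lemma 2 with $\nu=h^2$, averaging over $U$. Its bound is $o(1)$ because $m\rho=o(n)$. By Markov's inequality, (5) and (6), w.h.p. every encoder retains a fraction at most $(h/k)^k/\binom hk+o(1)$. As $h$ is arbitrary and this ratio tends to $k!/k^k$, the bound follows.

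**Attainment in (a).** Let
$$
M_{al}=-\Lambda(a-l)^2\,\mathbf 1[a\equiv l\bmod k].
$$
This matrix consists of $k$ blocks of rank at most three. If $S$ meets every residue class, then $\ell_j=0$ on $S$ and $\ell_j\le-\Lambda\min_{a\in S}b_a$ elsewhere. As $\Lambda\to\infty$, the vector $q$ tends to the uniform distribution on $S$. All such rows are thus retained for large $\Lambda$, and w.h.p. they form a fraction $k!/k^k+o(1)$. Lemma 1(ii) realizes $M$.

**The bound in (b).** The loss is unbounded, so we pass to a truncated surrogate that keeps the constant $c_k$. Almost surely $\|w\|_\infty>\|w\|_2^2$. Choose $s_0\ge2$ such that
$$
\Pr\big(s_0(\|w\|_\infty-\|w\|_2^2)\ge2\big)\ge\tfrac12 .
$$
Then
$$
\mathbb E\min\{F_w(s),s_0\}\ge c_k\quad\text{for all real }s. \tag{7}
$$
Indeed, for $0\le s\le s_0$ the truncation is inactive. For $s<0$ we have $F_w(s)\ge1$. For $s>s_0$ we have $F_w(s)\ge0$ always and $F_w(s)\ge2$ with probability at least $1/2$. In the last two cases the left side is at least $1=\mathbb EF_w(0)\ge c_k$.

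Fix $0<\eta<1$, and put $L=(1-\eta)\log m$ and $T=(k+1)!\,s_0$. For each row choose a uniform anchor $J\notin S$, and define
$$
u=\frac1L\Big(\max\Big\{\ell_J+L,\ \max_{j\in S}\ell_j\Big\}-\langle b,\ell\rangle\Big)\ge0 .
$$
We have $u\le\lambda/L$ unless $q_J>e^{-L}$, which holds for at most $m^{1-\eta}$ anchors. Hence, uniformly in $M$ and $b$,
$$
\mathbb E_J\min\{u,T\}\le\lambda/L+o(1). \tag{8}
$$

Fix $M$ and let $b\sim\mathcal D$. Condition on $U=S\cup\{J\}$ and on the sorted weights $w$, which are independent of each other. All $(k+1)!$ assignments of $(w_1,\dots,w_k,0)$ to $U$ are equally likely. Take $\beta,\gamma$ from Lemma 3 and put $s=\gamma/L$.

The mean logit of $J$ is $\beta$, and that of the heaviest anchor is $\beta+sL\|w\|_\infty$. The mean of $\langle b,\ell\rangle$ is $\beta+sL\|w\|_2^2$. The mean of $u$ is therefore at least $F_w(s)$.

If some assignment has $u>T$, then the mean of $\min\{u,T\}$ is at least $T/(k+1)!=s_0$. Otherwise truncation changes nothing. In both cases that mean is at least $\min\{F_w(s),s_0\}$. Since $s$ does not depend on $w$, inequality (7) gives
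$$
\mathbb E\min\{u,T\}\ge c_k\quad\text{for every }M .
$$

Apply Lemma 2 to $\min\{u,T\}/T$ with $\nu=k+1$, averaging over $J$. W.h.p. the left side of (8) has average at least $c_k-o(1)$ over the rows of $B^0$, for all $M$ of rank at most $2\rho$. The differing rows contribute at most $T\cdot o(1)$ to this average, and their losses in $B$ are nonnegative. Thus $\mathcal L\ge(c_k-o(1))L$. As $\eta$ is arbitrary, the bound follows.

**Attainment in (b).** Fix $s\ge0$. Since $d'/\log m\to\infty$, (4) supplies $G$ of rank at most $d'-1$ with $\eta=o(1)$. For $M=s(\log m)G$, each logit is within $s\eta\log m$ of $sb_j\log m$. So
$$
\begin{aligned}
\lambda&\le\log\big(m+km^{s\|b\|_\infty}\big)-s\|b\|_2^2\log m+2s\eta\log m\\
&\le\big(F_b(s)+2s\eta\big)\log m+\log(k+1).
\end{aligned}
$$
The function $F_b(s)$ is bounded in $b$, so its average over the rows tends to $\mathbb EF_w(s)$ in probability. Take the minimizing $s$, identified below, and apply Lemma 1(ii).

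**The constants.** Let $V=\|w\|_\infty$. For the uniform distribution on the simplex,
$$
\mathbb E\|w\|_2^2=\frac2{k+1},\qquad \mathbb EV=\frac1k\sum_{r=1}^k\frac1r .
$$
The convex function $\mathbb EF_w(s)$ has the continuous derivative $\mathbb E[V\mathbf 1(V>1/s)]-2/(k+1)$. This is negative for small $s$ and positive for large $s$. At a zero $s=1/\theta$,
$$
\mathbb E[V\mathbf 1(V>\theta)]=\frac2{k+1},\qquad c_k=\Pr(V\le\theta)>0 .
$$
For $k=2$, the variable $V$ is uniform on $[1/2,1]$. Hence $1-\theta^2=2/3$ and $c_2=2/\sqrt3-1$.

For $k=3$, we have $\Pr(V>y)=3(1-y)^2$ on $[1/2,1]$, and $\int_{1/2}^16y(1-y)\,dy=1/2$. Hence $\theta=1/2$ and $c_3=1/4$.

In general $\mathbb E[V\mid V>\theta]\ge\mathbb EV$, so $(1-c_k)\mathbb EV\le2/(k+1)$. This gives $1-c_k\le2/\log k$. ∎

### 5.4 Proof of Theorem 3

We store each row in the entries of $M$ indexed by pairs of its anchors.

**Almost all rows have their own entries.** Let $D=\lfloor(d'-2)/2\rfloor$, so that $mD/n\to\infty$. Let $\Gamma(a)$ be the union of the supports that contain $a$. Call $a$ *heavy* if $|\Gamma(a)|>D$. Call a row *good* if it has exactly $k$ anchors, none of them heavy, and shares at most one anchor with each other row.

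Since $\sum_a|\Gamma(a)|\le k^2n$, there are at most $k^2n/D=o(m)$ heavy anchors. Let $n_a$ count the rows of $B^0$ that contain $a$. Then $\mathbb E\sum_an_a^2=\mathcal O(n^2/m)$, because $n\ge m$. By the Cauchy–Schwarz inequality, the expected number of these rows that meet a heavy anchor is $o(n)$.

The expected number of rows of $B^0$ that share a pair with another row of $B^0$ is $\mathcal O(n^2/m^2)=o(n)$. Each differing row of $B$ spoils itself and at most $\binom k2$ of the remaining rows. By Markov's inequality, there is a sequence $\mu\to0$ with $0<\mu\le1/2$ such that w.h.p. at most $\mu^2n$ rows are not good.

**The matrix.** Put $\Lambda=2\mu^{-1}\log m$ and $\Lambda'=\Lambda/(1-\mu)$. Then
$$
2\log m\le\Lambda'-\Lambda\le4\log m .
$$
For heavy $a$, let row $a$ of $M$ be zero. For any other $a$, prescribe $M_{aa}=0$ and, for $l\in\Gamma(a)\setminus\{a\}$,
$$
M_{al}=\begin{cases}\dfrac{\log b_l-\Lambda}{1-b_l}&\text{if a good row }b\text{ contains }a,l\text{ and has }b_l\ge\mu,\\[2mm]-\Lambda'&\text{otherwise.}\end{cases}
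$$
The good row in the first case is unique, and all these off-diagonal values are at most $-\Lambda'$.

Let $P_a$ be the polynomial of degree less than $D$ that interpolates the prescribed values on $\Gamma(a)$. Following [8], extend row $a$ by
$$
M_{al}=P_a(l)-R\prod_{j\in\Gamma(a)}(l-j)^2 ,
$$
with $R$ so large that $M_{al}\le-\Lambda'$ outside $\Gamma(a)$. Every row of $M$ is a polynomial in $l$ of degree at most $2D$. So $\operatorname{rank}M\le2D+1\le d'-1$, and Lemma 1(ii) applies.

**The error.** For a good row,
$$
\ell_l\ \begin{cases}=\log b_l-\Lambda,&b_l\ge\mu,\\ =-(1-b_l)\Lambda'\in[-\Lambda',-\Lambda],&0<b_l<\mu,\\ \le-\Lambda',&b_l=0.\end{cases}
$$
Suppose that all its positive weights are at least $\mu$. Then $\sum_le^{\ell_l+\Lambda}=1+\zeta$ with $0\le\zeta\le1/m$, and so $\|q-b\|_\infty\le1/m$. A row from $\mathcal D$ has a positive weight below $\mu$ with probability at most $k^2\mu=o(1)$. This proves the error claim.

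**The loss.** The same formulas show that every good row has
$$
\lambda\le\log(k+1)+\log k+4k\mu\log m .
$$
For any other row, the entries of $M$ on $S\times S$ are $0$ or $-\Lambda'$. All entries of $M$ are nonpositive, so such a row has $\lambda\le\log m+\Lambda'\le5\mu^{-1}\log m$. There are at most $\mu^2n$ of them. Hence $\mathcal L=\mathcal O(1+\mu\log m)=o(\log m)$. ∎

### 5.5 Proof of Theorem 4

In the limiting configuration, let $x_0$ have the affinely independent nearest anchors $1,\dots,k+1$. Choose $\eta>0$ with $\varepsilon'=\varepsilon+2\eta<1/12$, and put $\sigma=1-(k-2)\eta/k$.

For each permutation $\pi$ of $\{1,2,3\}$, define a row $b^\pi$. It has weights $2\sigma/3,\ \sigma/3,\ 0$ at $\pi(1),\pi(2),\pi(3)$, and weight $\eta/k$ at each of $4,\dots,k+1$. Consider the linear function
$$
\psi_\pi(b)=\ell_{\pi(1)}-2\ell_{\pi(2)}+\ell_{\pi(3)}=\log\frac{q_{\pi(1)}q_{\pi(3)}}{q_{\pi(2)}^2}.
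$$
The three weights form an arithmetic progression. Lemma 3 with $U=\{1,2,3\}$ therefore gives
$$
\sum_\pi\psi_\pi(b^\pi)=0\quad\text{for every }M. \tag{9}
$$
On the other hand, if $\|b-b^\pi\|_\infty\le\eta$ and $\|q-b\|_\infty\le\varepsilon$, then
$$
q_{\pi(1)}q_{\pi(3)}\le\Big(\frac23+\varepsilon'\Big)\varepsilon'<\Big(\frac13-\varepsilon'\Big)^2\le q_{\pi(2)}^2 , \tag{10}
$$
so $\psi_\pi(b)<0$. The strict inequality is equivalent to $\varepsilon'<1/12$.

It remains to surround each $b^\pi$ by sample rows. Let $S^\pi$ be its support. By affine independence, the affine map
$$
x\mapsto\big(\|x-c_{\pi(3)}\|_2^2-\|x-c_j\|_2^2\big)_{j\in S^\pi}
$$
is onto $\mathbb R^k$, and it vanishes at $x_0$. For any probability vector $b$ with support $S^\pi$, a small positive multiple of $b$ has a preimage near $x_0$. Rule (1) gives that point the row $b$. Near that point the rule is jointly continuous in the point and the anchors, and the support stays equal to $S^\pi$.

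For each $\pi$, choose $k$ affinely independent such vectors within $\eta/2$ of $b^\pi$, with $b^\pi$ in the relative interior of their convex hull. By continuity there are $6k$ open balls with the following property for all large $n$. Any choice of one point from each ball gives, for every $\pi$, a set of $k$ rows within $\eta$ of $b^\pi$ whose convex hull contains $b^\pi$.

We may take the balls to have rational centers and radii. Almost surely, every such ball contains a positive limiting fraction of the sample. So there is $\alpha>0$ such that each of our $6k$ balls eventually contains at least $\alpha n$ points.

Suppose that each ball contained a point with error at most $\varepsilon$. Then (10) and linearity would give $\psi_\pi(b^\pi)<0$ for all $\pi$, contradicting (9). Hence, for every $M$, all sample points in some ball have error greater than $\varepsilon$. ∎

### 5.6 Proof of Proposition 1

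Realize $M=G$ from (4), with $\eta=\varepsilon/(8k)$, by Lemma 1(ii). Then $\|\ell-b\|_\infty\le\eta$, and the squared distances from a point to the anchors are a constant minus $\ell_j$. Order statistics move by at most $\eta$, and the $(k+1)$-th largest entry of $b$ is zero. Each numerator in (1) is thus within $2\eta$ of $b_j$, and the denominator is within $2k\eta$ of one. The error is at most $(2\eta+2k\eta)/(1-2k\eta)\le\varepsilon$. ∎

## 6 Conclusion

With a linear last convolution and a softmax decoder, the whole AnchorGAE network acts on its graph through one $m\times m$ matrix. For random weights, this forces a choice between subquadratic cost and accurate reconstruction. For uniformly random rows and regular inputs, the change occurs at $m\min\{d',m\}\asymp n$, and the limits below it are $k!/k^k$ and $c_k\log m$. Decoding with the sparse rule that built the graph removes the barrier for the entrywise error.

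These results concern reconstruction and do not bound clustering accuracy. They also do not cover a nonlinear last layer or a skip connection around it. The trade-off between width and error for those architectures remains open.
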